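# When Regret Minimization Converges Against a Quantal Opponent: An Exact Criterion and Matching Hardness in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalable way to play against a boundedly rational opponent is to run counterfactual regret minimization against his quantal response. Milec, Černý, Lisý and An conjectured that this procedure converges to a quantal Nash equilibrium (QNE). We settle the conjecture for every positive, continuous, strictly increasing generator of the response.

1. In normal-form games, the conjecture is true for zero-sum games and false for general-sum games.
2. Fix a decision tree, and consider the zero-sum games with perfect recall in which the opponent learns a type and then faces that tree. The procedure converges in all of them if and only if the response is logit and an explicit *varentropy index* of the tree is at most 4. For example, a single follow-up decision may have 34 actions, but not 35.
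3. The same criterion separates polynomial-time computation of QNE from PPAD-hardness at inverse-polynomial accuracy.
4. In zero-sum games against a logit opponent, finding a QNE to exponential accuracy takes polynomial time if he has two information sets, and is PPAD-complete if he has three.

## 1 Introduction

Counterfactual regret minimization (CFR) solves very large zero-sum games (Zinkevich et al. 2008), but the strategies it returns are not designed to profit from an opponent's mistakes. A standard model of such mistakes is the quantal response (McKelvey and Palfrey 1995, 1998).

Milec et al. (2021) combined the two. In their algorithm CFR-QR, one player minimizes regret and the other answers each iterate with a quantal response. The target is a quantal Nash equilibrium (QNE), a strategy that is optimal against the response it induces. After testing more than 20,000 games, they conjectured that the algorithm always converges to one (their Conjecture 5). They also proved that computing QNE is PPAD-hard in general-sum games. This leaves open the zero-sum case, the main subject of their experiments. We ask **against which quantal opponents regret minimization works in zero-sum games, and whether another efficient algorithm can succeed where it fails.**

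Existing guarantees do not answer this. The analyses of CFR against a best response (Johanson et al. 2012) and against pretty-good responses (Davis, Burch, and Bowling 2014) do not cover canonical quantal responses, as Milec et al. show. Methods based on entropy regularization solve a convex-concave problem (Ling, Fang, and Kolter 2018; Farina, Kroer, and Sandholm 2019; Sokota et al. 2023). In that problem, the value of an action includes the entropy of later play. The opponent studied here values an action by its payoff alone.

This difference matters. Improving a bad late action makes the opponent choose it more often, which can lower the value of the whole branch. We find that **the strength of this feedback is measured by varentropy, the variance of the log-probabilities, and that its critical value is exactly 4.**

Our contributions are the following. **1)** We determine exactly when the counterfactual quantal response is a monotone operator. **2)** We show that in every other case, copies of the opponent can simulate any continuous vector field. **3)** We use this to settle the conjecture and to obtain a matching complexity dichotomy. The negative halves of these results are worst-case statements over games with many opponent types. **4)** For a logit opponent, we locate the onset of hardness at exponential accuracy between two and three information sets.

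Several ideas come from earlier work. Averaging no-regret iterates is the standard way to solve a monotone problem. Chen, Paparas, and Yannakakis (2017) showed for markets that one non-monotone example can yield PPAD-hardness. Our simulation result is in the spirit of Debreu (1974) and of Andrade, Frongillo, and Piliouras (2021), and it adapts the smoothing and differentiation technique of Leshno et al. (1993). The result on few information sets parallels the algorithm for rank-one games (Adsul et al. 2021) and the hardness of constant-rank games (Mehta 2018). It uses geometrically weighted penalties as in Fearnley et al. (2024).

## 2 Background

### 2.1 Games and decision trees

We consider finite two-player extensive-form games with perfect recall between a rational player (she) and a quantal opponent (he). Her strategies $x$ form the sequence-form polytope $X$. A game $\mathcal G$ has $|\mathcal G|$ histories, and $u_{\max}$ is its largest absolute utility.

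The opponent's *decision tree* $T$ consists of his information sets $I$ and the set $S$ of his sequences $Ia$, $a\in A(I)$. We write $C(s)$ for the information sets at which his previous move was $s$. The members of $C(\emptyset)$ are the *roots*. Forced moves do not affect his response, so we delete them. We assume that at least one information set remains.

A *$T$-game* is a game in which his decision tree consists of one or more disjoint copies of $T$. In other words, he learns a type and then faces $T$.

In a zero-sum game, his expected utility for a sequence-form strategy $y\in\mathbb R^S$ is, up to a constant,
$$\langle b+Bx,\,y\rangle-\langle c,x\rangle .$$
The coordinate $g_s$ of $g=b+Bx$ sums his utilities over the leaves at which his last move is $s$, weighted by her probabilities and those of chance. The term in $c$ accounts for the leaves reached before he moves.

### 2.2 Counterfactual quantal response

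A *generator* is a continuous, strictly increasing function $q:\mathbb R\to(0,\infty)$. It is *logit* if $q(t)$ is proportional to $e^{\lambda t}$ for some $\lambda>0$.

**Definition 1** (Milec et al. 2021). The *counterfactual quantal response* to $g$ is the behavioral strategy $p$ given, from the leaves upward, by
$$v_s=g_s+\sum_{J\in C(s)}V_J,\qquad p_{Ia}=\frac{q(v_{Ia})}{\sum_{a'}q(v_{Ia'})},\qquad V_I=\sum_a p_{Ia}v_{Ia}.\tag{1}$$
We write $f(g)\in[0,1]^S$ for its sequence form.

The map $f$ depends only on $q$ and $T$. It is *monotone* if $\langle f(g)-f(g'),g-g'\rangle\ge0$ for all $g,g'$.

### 2.3 Quantal Nash equilibrium and CFR-QR

The *field* $F(x)$ of a game is the gradient of her utility when the opponent is held fixed at his response to $x$. In a zero-sum game,
$$F(x)=c-B^\top f(b+Bx).$$
Let $\operatorname{gap}(x)=\max_{x'\in X}\langle F(x),x'-x\rangle$.

**Definition 2.** A strategy $x$ is a *QNE* if $\operatorname{gap}(x)=0$, and an *$\varepsilon$-QNE* if $\operatorname{gap}(x)\le\varepsilon u_{\max}$.

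CFR-QR starts at the uniform strategy $x_1$. In iteration $t$, it performs a CFR update against the response to $x_t$. In normal-form games it is called RM-QR. All our results hold for both regret matching and regret matching$^+$. Both guarantee (Zinkevich et al. 2008; Tammelin et al. 2015)
$$\max_{x\in X}\ \frac1t\sum_{\tau\le t}\langle F(x_\tau),x-x_\tau\rangle\le O(t^{-1/2}).\tag{2}$$
The algorithm *converges* if $\operatorname{gap}(\bar x_t)\to0$, where $\bar x_t$ is the average iterate. By compactness, this means that $\bar x_t$ approaches the set of QNE.

## 3 The Structure of Quantal Responses

This section identifies the monotone responses and describes what happens for all the others. The main text gives sketches, and the appendix gives complete proofs.

### 3.1 The varentropy index

**Definition 3.** Working upward from the leaves of $T$, set $\kappa_s=\sum_{J\in C(s)}K_J$, where an empty sum is $0$. If $\kappa_{Ia}\ge4$ for some action $a$, set $K_I=\infty$. Otherwise set
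$$K_I=\sup_{p}\ \min_{\mu\in\mathbb R}\ \sum_{a\in A(I)}p_a\left[\kappa_{Ia}+\frac{(\ln p_a+\kappa_{Ia}/2-\mu)^2}{1-\kappa_{Ia}/4}\right],\tag{3}$$
where $p$ ranges over the fully mixed distributions. The *varentropy index* of $T$ is $\kappa(T)=\max_{s\in S}\kappa_s$. The pair $(q,T)$ is *tame* if $q$ is logit and $\kappa(T)\le4$.

The index does not depend on the utilities, on $\lambda$, or on her part of the game. It does not change when $T$ is replaced by several copies of itself.

**Theorem 1.** *The response $f$ is monotone if and only if $(q,T)$ is tame. If the pair is not tame, then $f$ is not a gradient either.*

*Proof (Sketch).* A monotone response is unchanged when a constant is added to all values at a root, and this forces logit. For logit, we track the quadratic form of the Jacobian together with the change in value caused by the opponent's own adjustment. Optimizing over each subtree gives (3). The form can be negative exactly when some coefficient $1-\kappa_s/4$ is negative. ∎

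Let $M_n$ be the largest variance of $\ln p_a$ under a distribution $p$ on $n$ points. Reeb and Wolf (2015) computed it. After a change of variable, their formula reads
$$M_n=\max_{t\ge0}\left(\frac{\ln(n-1)+t}{2\cosh(t/2)}\right)^2 .$$
For example, $M_2\approx0.439$, $M_3\approx0.762$ and $M_5\approx1.246$. If all $n$ actions at $I$ have the same $\kappa<4$, then (3) becomes $K_I=\kappa+M_n/(1-\kappa/4)$.

**Example 1.** Suppose one root action leads to a second decision with $n$ actions, and there are no other follow-up decisions. The index is $M_n$. It is at most 4 exactly when
$$\ln(n-1)\le\min_t\big(4\cosh(t/2)-t\big)=2\sqrt5-2\ln\tfrac{1+\sqrt5}2=3.5097\ldots,$$
that is, when $n\le34$.

**Example 2.** Suppose the opponent makes $l$ binary decisions, and each non-final action is followed by $o$ information sets. The index is at most 4 exactly for $l\le6$ when $o=1$, for $l\le3$ when $o=2$, for $l\le2$ when $3\le o\le9$, and for $l=1$ when $o\ge10$.

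### 3.2 Responses that are not tame

**Proposition 2.** *Suppose $(q,T)$ is not tame. For every continuous $G:[0,1]^d\to\mathbb R^d$ and every $\delta>0$, there are rational $c,b_k,B_k$ and a number $\alpha$, the reciprocal of a positive integer, such that*
$$\Big\|\alpha\Big(c-\sum_{k=1}^mB_k^\top f(b_k+B_kx)\Big)-G(x)\Big\|_\infty\le\delta\qquad\text{for all }x\in[0,1]^d .$$

The expression multiplied by $\alpha$ is the field of a zero-sum $T$-game with $m$ types (Lemma 1). Thus, up to scale, any field can be approximated in a zero-sum game against this one fixed kind of opponent.

## 4 Convergence of Regret Minimization

### 4.1 Normal-form games

**Theorem 3.** *Let $q$ be any generator.*

*(a) RM-QR converges in every zero-sum normal-form game.*

*(b) RM-QR fails to converge in some general-sum normal-form game in which the rational player has five actions.*

*Proof (Sketch).* In (a), the field is a positive multiple of the gradient of a concave function. In (b), we approximate a field that traps regret matching in a convex set without equilibria. ∎

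### 4.2 Extensive-form games

**Theorem 4.** *Let $q$ be a generator and $T$ a decision tree.*

*(a) If $(q,T)$ is tame, then CFR-QR converges in every zero-sum $T$-game, with $\operatorname{gap}(\bar x_t)=O(t^{-1/4})$.*

*(b) Otherwise, there is a zero-sum $T$-game in which $\operatorname{gap}(x_t)$ and $\operatorname{gap}(\bar x_t)$ both have a positive limit inferior. In this game the rational player makes a single decision among five actions.*

*Proof (Sketch).* Part (a) follows from Theorem 1 by averaging. Part (b) builds the trap of Theorem 3 using Proposition 2. ∎

For a generator other than logit, the conjecture therefore fails even when each player moves only once.

For logit, part (a) covers Kuhn poker with any deck size, where the index is at most $M_2$. It also bears on the random games of Milec et al. Three of their four families have (actions, observations, moves) equal to $(3,2,1)$, $(3,2,2)$ and $(5,3,2)$. If the second parameter bounds the number of information sets that follow an action, the indices are at most $0$, $1.53$ and $3.74$.

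## 5 Complexity of Quantal Nash Equilibrium

### 5.1 A dichotomy

**Theorem 5.**

*(a) Consider zero-sum games whose decision tree has index at most 4, and a logit generator with rational $\lambda$. An $\varepsilon$-QNE can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) If $(q,T)$ is not tame, there is $\varepsilon_0>0$ such that computing an $(\varepsilon_0/|\mathcal G|)$-QNE of a zero-sum $T$-game $\mathcal G$ is PPAD-hard. Assuming the PCP-for-PPAD conjecture, so is computing an $\varepsilon_0$-QNE. In the hard games, the rational player moves once and $u_{\max}=O(|\mathcal G|)$.*

*Proof (Sketch).* Part (a) applies the ellipsoid method to a monotone problem. For (b), Proposition 2 gives a constant-size gadget for each gate of the Pure-Circuit problem. ∎

The PCP-for-PPAD conjecture is due to Babichenko, Papadimitriou, and Rubinstein (2016), and a proof has been announced (OpenAI 2026). We use it only for the claim about constant accuracy.

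### 5.2 Few information sets and bounded utilities

The games in Theorem 5(b) have many types and growing utilities. For a logit opponent, hardness requires neither.

**Theorem 6.** *Consider zero-sum games and a logit generator with fixed rational $\lambda$.*

*(a) Suppose at most one of the opponent's information sets is not a root, as is the case when he has at most two. Then an $\varepsilon$-QNE can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) If he has three information sets and $\varepsilon$ is given in binary, the problem is PPAD-complete, even with $u_{\max}\le25/\lambda$.*

*(c) If he may have many information sets but moves at most twice, the problem is PPAD-complete for inverse-polynomial $\varepsilon$, even with $u_{\max}\le25/\lambda$.*

*Proof (Sketch).* In (a), fixing the entropy of the follow-up decision makes the problem convex, and bisection finds a consistent entropy. In (b) and (c), each follow-up decision provides a one-way link into one of her decisions. Two links suffice to feed the outputs of a planar Brouwer map back to its inputs. ∎

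### 5.3 Summary of the results

| Zero-sum $T$-games | CFR-QR | Computing QNE |
|---|---|---|
| logit, $\kappa(T)\le4$ | always converges | polynomial time |
| logit, $\kappa(T)>4$ | can fail | PPAD-hard |
| any other generator, any $T$ | can fail | PPAD-hard |

## 6 Conclusion

Regret minimization against a quantal opponent converges in all zero-sum normal-form games. It converges in all zero-sum $T$-games exactly when the opponent is logit and $T$ has index at most 4. Beyond this boundary, no polynomial-time algorithm solves all instances unless all of PPAD is solvable in polynomial time.

A large index does not imply failure in every individual game. Finding conditions on the utilities that ensure convergence in large poker games is a natural next step.

## Appendix: Proofs

### A.1 Proof of Theorem 1

**Generators other than logit.** Fix a root $I$ and vary only the coordinates $g_{Ia}$. Up to a shift, the corresponding coordinates of $f$ are
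$$L_a(v)=\frac{q(v_a)}{\sum_{a'}q(v_{a'})}.$$
If $f$ is monotone or a gradient, then so is $L$. We show that either property gives $L(v+t\mathbf 1)=L(v)$ for all $v,t$.

If $L=\nabla\Psi$, then $\langle L,\mathbf 1\rangle=1$ implies $\Psi(v+t\mathbf 1)=\Psi(v)+t$, and we differentiate. If $L$ is monotone, then for every $z$ and $\theta>0$,
$$0\le\langle L(v+t\mathbf 1+\theta z)-L(v),\,t\mathbf 1+\theta z\rangle=\theta\,\langle L(v+t\mathbf 1+\theta z)-L(v),\,z\rangle .$$
Divide by $\theta$ and let $\theta\to0$. Since $z$ is arbitrary, the invariance follows.

Invariance gives $q(v+t)q(0)=q(v)q(t)$. By continuity, $q$ is logit.

**Logit: the Jacobian.** Rescaling $g$ reduces to $\lambda=1$. A dot denotes the derivative at $g$ in a direction $z$. The map $f$ is monotone exactly when $\langle z,\dot f\rangle\ge0$ for all $g,z$.

Let $y^I$ be the sequence form of the response in the subtree rooted at $I$, and let $g^I,z^I$ be the restrictions to that subtree. Then $V_I=\langle g^I,y^I\rangle$. Define
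$$Q_I=\langle z^I,\dot y^I\rangle,\quad E_I=\langle g^I,\dot y^I\rangle,\quad Q_s=\sum_{J\in C(s)}Q_J,\quad E_s=\sum_{J\in C(s)}E_J .$$
Fix $I$ and abbreviate $Ia$ to $a$. Put $d_a=\dot v_a-\sum_{a'}p_{a'}\dot v_{a'}$. Then $\dot p_a=p_ad_a$ and $\sum_ap_ad_a=0$. Differentiating (1) gives
$$z_a+\sum_{J\in C(a)}\langle z^J,y^J\rangle=\dot v_a-E_a .$$
Also, $v_a-\ln p_a$ does not depend on $a$. The product rule now yields
$$Q_I=\sum_ap_a\big(d_a^2-d_aE_a+Q_a\big),\qquad E_I=\sum_ap_a\big(d_a\ln p_a+E_a\big).\tag{4}$$

The map $g\mapsto v$ is a diffeomorphism of $\mathbb R^S$, because (1) expresses $g$ smoothly in terms of $v$. Hence $p$ can be any fully mixed distribution and $d$ any vector with $\sum_ap_ad_a=0$, independently at each information set. Call such a choice a *configuration*.

**Logit: the recursion.** For an information set or sequence $\nu$, let
$$k_\nu=\sup\,(2E_\nu-Q_\nu)\in[0,\infty],$$
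where the supremum is over configurations. Multiplying every $d$ by $t$ multiplies $E$ by $t$ and $Q$ by $t^2$. So $k_\nu=\infty$ whenever $Q_\nu$ can be negative, and
$$\sup\,(2tE_\nu-Q_\nu)=t^2k_\nu\tag{5}$$
for $t\ne0$. If $k_\nu$ is finite, (5) holds for $t=0$ too.

We prove by induction that $k_s=\kappa_s$ and $k_I=K_I$. Disjoint subtrees are independent, so $k_s=\sum_{J\in C(s)}k_J$. Suppose $k_a=\kappa_a$ for all actions at $I$.

*Case 1: some $\kappa_a>4$.* By (5) with $t=1/2$, a configuration below $a$ has $E_a-Q_a=1+\gamma$ with $\gamma>0$. Take $d_a=1$, and $d_{a'}=-p_a/(1-p_a)$ for the other actions. Take $d=0$ below those actions. Then
$$Q_I=-\gamma p_a+\frac{p_a^2}{1-p_a},$$
which is negative for small $p_a$. Thus $k_I=\infty=K_I$.

*Case 2: all $\kappa_a\le4$.* Applying (5) with $t=d_a/2$ in (4) gives
$$Q_I\ge\sum_ap_a(1-\kappa_a/4)\,d_a^2\ge0 .$$
Applying it with $t=1+d_a/2$ gives
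$$k_I=\sup_{p,d}\sum_ap_a\Big[\kappa_a+2d_a\big(\ln p_a+\kappa_a/2\big)-\big(1-\kappa_a/4\big)d_a^2\Big].$$
If all $\kappa_a<4$, this is a strictly concave problem in $d$ with the single constraint $\sum_ap_ad_a=0$. Lagrange duality turns it into (3).

If some $\kappa_a=4$, take $d_a=-1/p_a$. Give the other actions equal probabilities and $d_{a'}=1/(1-p_a)$. As $p_a\to0$, the term of $a$ equals $4p_a-2\ln p_a-4$ and tends to infinity, while the other terms stay bounded. So $k_I=\infty=K_I$. This completes the induction.

If $\kappa(T)\le4$, Case 2 applies at every root, and $\langle z,\dot f\rangle=Q_\emptyset\ge0$. Otherwise, Case 1 makes some $Q_I$ negative. Set $d=0$ outside the subtree of $I$. By (4), $Q_\emptyset$ is then a positive multiple of $Q_I$, so $f$ is not monotone.

**Logit: not a gradient.** If $\kappa(T)>4$, some root action $s$ has a follow-up $J$. For $a\in A(J)$,
$$\frac{\partial f_{Ja}}{\partial g_s}=p_s(1-p_s)p_{Ja},\qquad\frac{\partial f_s}{\partial g_{Ja}}=p_s(1-p_s)p_{Ja}\,(1+v_{Ja}-V_J).$$
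These differ when $v_{Ja}\ne V_J$. ∎

### A.2 Proof of Proposition 2

The map $f$ is bounded and continuous. By Theorem 1, it is not a gradient, and $\langle f(g)-f(g'),g-g'\rangle$ is negative for some pair $g,g'$. This quantity is positive for another pair, obtained by raising the payoff of a root action.

Let $\mathcal K_d$ be the convex cone of fields on $\mathbb R^d$ generated by the constants and the maps $x\mapsto B^\top f(b+Bx)$, closed under locally uniform limits. If $H\in\mathcal K_e$, then its *pullback* $x\mapsto B^\top H(b+Bx)$ lies in $\mathcal K_d$. We show that $\mathcal K_d$ contains every polynomial field.

**Smoothing.** Convolve $f$ with a smooth, compactly supported probability density. The result lies in $\mathcal K_{|S|}$, by Riemann sums, and it is bounded along with each of its derivatives. If the density is narrow enough, both signs above persist. The result is also not a gradient, because locally uniform limits of gradients are gradients. We may therefore use this smooth map in place of $f$.

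**Gradient fields.** Consider the functions $\varphi(t)=\langle z,f(b+tz)\rangle$ in $\mathcal K_1$. By the mean value theorem, $\varphi'(0)$ takes both signs as $b$ and $z$ vary.

The same is true of $\varphi^{(k)}(0)$ for each $k\ge2$. Indeed, if $\varphi^{(k)}$ never changed sign, then $\varphi^{(k-2)}$ would be bounded and convex or concave, hence constant. Then $\varphi$ would be a bounded polynomial, which is impossible for nonconstant $\varphi$.

Suppose $\mathcal K_1$ contains all polynomials of degree below $k$, as it does for $k=1$. For $\theta>0$, subtract from $\varphi(\theta t)$ its Taylor polynomial of degree $k-1$ and divide by $\theta^k$. Letting $\theta\to0$ gives $\varphi^{(k)}(0)t^k/k!\in\mathcal K_1$. So $\pm t^k\in\mathcal K_1$ for all $k$.

Pulling back gives $\pm\langle a,x\rangle^ka\in\mathcal K_d$. Powers of linear forms span the polynomials, so $\mathcal K_d$ contains the gradient of every polynomial. By approximation, it contains the gradient of every smooth function.

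**All fields.** The Jacobian of $f$ is asymmetric somewhere. So some pullback $(P,R)(s,t)\in\mathcal K_2$ has $\gamma=\partial_tP-\partial_sR\not\equiv0$. Since $(P,R)$ is bounded, Green's theorem on large squares shows that $\gamma$ is not a nonzero constant. After an affine change of coordinates, $\gamma_0(s)=\gamma(s,0)$ is nonconstant.

Pull back by $(s,t)\mapsto(s,\theta t)$, subtract the gradient field $(P(s,0),0)$, and divide by $|\theta|$. Letting $\theta\to0$ from either side gives
$$\pm\big(t\,\partial_tP(s,0),\ R(s,0)\big)\in\mathcal K_2 .$$
Subtracting $\pm\nabla(tR(s,0))$ leaves $\pm(t\gamma_0(s),0)$. A further pullback gives $\pm(t\gamma_0(s_0+\theta s),0)\in\mathcal K_2$ for all $s_0$ and $\theta>0$.

The function $\gamma_0$ is bounded and nonconstant, so none of its derivatives vanishes identically. The Taylor argument therefore gives $\pm(ts^k,0)\in\mathcal K_2$ for all $k\ge0$. Combining these with $\pm\nabla(ts^{k+1})$ gives $\pm(0,s^{k+1})\in\mathcal K_2$.

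Now pull back by $x\mapsto(\langle a,x\rangle,x_i)$ to obtain $\pm\langle a,x\rangle^{k+1}e_i\in\mathcal K_d$. Together with the constants, these span all polynomial fields.

By the Weierstrass theorem, $-G$ is within $\delta/2$ of a constant plus a finite nonnegative combination of pullbacks of the original $f$. By continuity, we may take all data rational, with total error at most $\delta$. Let $1/\alpha$ be a common denominator of the weights, and repeat terms accordingly. Any multiple of this denominator also works. ∎

**Lemma 1.** *Let $F(x)=\sum_{k=1}^m\big(c_k-B_k^\top f(b_k+B_kx)\big)$ have rational data, with $x\in\mathbb R^N$. Then $F$ is the field of (i) a zero-sum $T$-game with $X=[0,1]^N$, and (ii) a zero-sum $T$-game in which she has one decision with $N$ actions. Both games have $m$ types and can be constructed in polynomial time.*

*Proof.* (i) Choose nonempty sets $N_k$ of coordinates, together covering all coordinates, such that $c_k$ and the columns of $B_k$ vanish outside $N_k$. Chance draws $k$ uniformly and then $i\in N_k$ uniformly. She sees only $i$ and chooses $\xi\in\{0,1\}$, with $x_i=\Pr[\xi=1]$.

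He sees $k$ and plays through $T$. After each sequence $s$, including the empty one, chance chooses uniformly among stopping and the members of $C(s)$. He observes only $k$ and his position in $T$. Let $\pi_s>0$ be the product of these chance probabilities on the way to a stop after $s$. His utility at that stop is
$$\frac m{\pi_s}\big(b_k+|N_k|\,\xi B_ke_i\big)_s\quad(s\ne\emptyset),\qquad-\frac m{\pi_\emptyset}|N_k|\,\xi\,c_{k,i}\quad(s=\emptyset).\tag{6}$$
Taking expectations, type $k$ faces the vector $b_k+B_kx$, and the remaining leaves contribute $-\sum_k\langle c_k,x\rangle$.

(ii) Let her choose $i$ herself, without seeing $k$, and replace $|N_k|\xi$ by $1$ in (6). ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *There are a continuous $G:[0,1]^5\to\mathbb R^5$ and $\delta>0$ with the following property. Suppose $F$ is continuous, and $\|\alpha F-G\|_\infty\le\delta$ on the simplex for some $\alpha>0$. Then regret matching and regret matching$^+$, started at the uniform strategy, satisfy $\liminf\operatorname{gap}(x_t)>0$ and $\liminf\operatorname{gap}(\bar x_t)>0$.*

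*Proof.* Scaling $F$ does not change the iterates, so take $\alpha=1$. On $\mathbb R^3$, let
$$s=1-z_1^2-z_2^2,\qquad D(z)=(sz_1-z_2,\ sz_2+z_1,\ s-z_3),\qquad W=s^2+z_3^2 .$$
On the compact set $U=\{W\le1/4\}$ we have $s\le1/2$. Therefore
$$\langle\nabla W,D\rangle=-4(1-s)s^2+2sz_3-2z_3^2\le-W\quad\text{on }U.\tag{7}$$
The only zero of $D$ is $(0,0,1)$. It lies outside $\operatorname{conv}U$, on which $|z_3|\le1/2$.

Identify $\mathbb R^3$ affinely with the affine hull of the face of the simplex on which the fifth action is unused. Do so in such a way that $(1,0,0)$ is the barycenter of the face and $\operatorname{conv}U$ lies in its relative interior. The four coordinates of $D$ then sum to zero. On this face, set
$$G_i(x)=D_i(x)-x_i\frac{\langle D(x),x\rangle}{\|x\|_2^2}\quad(i\le4),\qquad G_5(x)=-1 .$$
At the uniform strategy, set $G=(M,M,M,M,-4M)$. Extend $G$ continuously to the cube.

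At all the prescribed points, $\langle G(x),x\rangle=0$. So the instantaneous regret $F(x)-\langle F(x),x\rangle\mathbf 1$ is within $2\delta$ of $G(x)$ there. We take $\delta$ small and $M$ large. The constants implicit below depend on neither.

Let $R_t\in\mathbb R^4$ hold the first four cumulative regrets. We claim that for all $t\ge1$, we have $R_t>0$, $\|R_t\|_2\ge M$, the fifth cumulative regret is at most zero, and $x_{t+1}\in U$.

For $t=1$, $R_1$ is within $2\delta$ of $M\mathbf 1$ in each coordinate. So $x_2$ is close to the barycenter, where $W=0$, and the claim holds.

Assume the claim for $t-1$, and let $r\in\mathbb R^4$ hold the first four instantaneous regrets at $x_t$. The fifth is negative. The coordinates of $R_{t-1}$ are $\Omega(M)$, while $r=O(1)$. Hence $R_t=R_{t-1}+r>0$ under both algorithms. Since $r\perp R_{t-1}$, the norm does not decrease. Moreover,
$$x_{t+1}-x_t=\eta\big(r-\langle\mathbf 1,r\rangle x_t\big)=\eta\big(D(x_t)+O(\delta)\big),\qquad\eta=\frac1{\|R_t\|_1}\le\frac1M .$$
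By (7) and Taylor's theorem,
$$W(x_{t+1})\le(1-\eta)W(x_t)+\eta\,O(\delta+1/M)\le1/4 .$$
This proves the claim.

On $\operatorname{conv}U$, the first four coordinates of $G$ are not all zero, since $D\ne0$. Their average with the positive weights $x_i$ is zero, so $\max_iG_i>0$. By compactness, $\max_iG_i\ge\gamma$ for some $\gamma>0$ independent of $M$ and $\delta$. Thus $\operatorname{gap}\ge\gamma-2\delta>0$ on $\operatorname{conv}U$. This set contains all limit points of $x_t$ and of $\bar x_t$. ∎

**Part (a).** His action values are $(Bx)_j$. Let
$$\Phi(x)=\sum_j\int_0^{(Bx)_j}q(t)\,dt,\qquad Z(x)=\sum_jq\big((Bx)_j\big).$$
Then $\Phi$ is convex and $F=-\nabla\Phi/Z$. So the QNE are exactly the minimizers of $\Phi$. For a minimizer $x^*$,
$$\langle F(x_\tau),x^*-x_\tau\rangle\ge\frac{\Phi(x_\tau)-\Phi(x^*)}{\max_XZ}.$$
By (2) and Jensen's inequality, $\Phi(\bar x_t)\to\Phi(x^*)$. Hence every limit point of $\bar x_t$ is a QNE.

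**Part (b).** A generator is not a polynomial. For continuous nonpolynomial $q$, the functions $q(\ell(x))$ with $\ell$ affine span a dense subspace of the continuous functions on any compact set (Leshno et al. 1993).

Choose affine $\ell_j$ and $A_j\in\mathbb R^5$ so that $\sum_jA_jq(\ell_j(x))$ is within $\delta/2$ of the field $G$ of Lemma 2. Give the opponent one action for each $j$, with utility $\ell_j(x)$ for him and utility vector $A_j$ for her. Add $n$ actions with zero utilities for both players. Then
$$nq(0)F(x)=\frac{nq(0)}{nq(0)+\sum_jq(\ell_j(x))}\sum_jA_jq(\ell_j(x)).$$
For large $n$ this is within $\delta$ of $G$, so Lemma 2 applies. ∎

### A.4 Proof of Theorem 4

The following lemma is standard.

**Lemma 3.** *Let $-F$ be monotone and $L$-Lipschitz on $X$, which has diameter $D$. Suppose that points $x_\tau\in X$, convex weights $w_\tau$ and $r>0$ satisfy*
$$\sum_\tau w_\tau\langle F(x_\tau),x-x_\tau\rangle\le r\qquad\text{for all }x\in X.\tag{8}$$
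*Then $\bar x=\sum_\tau w_\tau x_\tau$ satisfies $\operatorname{gap}(\bar x)\le2r+2D\sqrt{Lr}$.*

*Proof.* By monotonicity, $\langle F(x),x-\bar x\rangle\le r$ for all $x\in X$. Take $x=\bar x+\theta(x'-\bar x)$ with $0<\theta\le1$. This gives $\langle F(\bar x),x'-\bar x\rangle\le r/\theta+\theta LD^2$. Choose $\theta=\min\{1,\sqrt{r/(LD^2)}\}$. ∎

If $(q,T)$ is tame, then $-F$ is smooth, and it is monotone by Theorem 1. Lemma 3 and (2) prove (a).

Otherwise, approximate the field of Lemma 2 using Proposition 2, and realize the approximation by Lemma 1(ii). She has a single information set, and her action values equal $F(x)$ up to a common additive term. So CFR is the regret matching process of Lemma 2, which proves (b). ∎

### A.5 Proof of Theorem 5

For logit with rational $\lambda$, the recursion (1) has polynomially many steps, and all values are bounded by $u_{\max}$. So $F$ has a Lipschitz constant $2^{\mathrm{poly}}$. It can be evaluated within $r$ in time polynomial in the input size and $\log(1/r)$.

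**Part (a).** For any bounded, polynomial-time computable field on a rational polytope, the ellipsoid method finds points and weights satisfying (8). Its running time is polynomial in the input size, the logarithm of the bound, and $\log(1/r)$. Continuity is not required (Nemirovski, Onn, and Rothblum 2010; Zhang et al. 2025).

Apply this to a sufficiently accurate rational approximation of $F$. Then (8) holds for $F$ with $2r$ in place of $r$. By Theorem 1 and Lemma 3, it suffices to take $r=\varepsilon^22^{-\mathrm{poly}}$.

**Part (b).** A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ at $N$ nodes that satisfy the following gates.

- NOT negates its input if that input is a bit.
- NOR outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which must be a bit. Both equal the input if it is a bit.

The problem is PPAD-hard even when every node is an input of exactly one gate and an output of exactly one gate (Deligkas et al. 2022, Corollary 2.3). The PCP-for-PPAD conjecture is equivalent to hardness on such instances when some constant fraction of the gates may fail (Deligkas et al. 2026, Theorem 2.2).

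Decode $x_w\le1/8$ as $0$, $x_w\ge7/8$ as $1$, and all other values as $\bot$. Assign to each output $w$ an affine function $\ell_w$ of the inputs $u,v$ of its gate:

- for NOT, $4-8x_u$;
- for NOR, $4-8x_u-8x_v$;
- for PURIFY, $8x_u-2$ at the first output and $8x_u-6$ at the second.

Other gate bases are handled in the same way: NAND uses $12-8x_u-8x_v$, and OR and AND use the negatives of the NOR and NAND functions. By inspection, a gate is satisfied if each of its outputs obeys
$$\ell_w\ge1\ \Rightarrow\ x_w\ge7/8,\qquad\ell_w\le-1\ \Rightarrow\ x_w\le1/8.\tag{9}$$

For each kind of gate, consider the field that equals $\ell_w$ at its outputs and $0$ at its inputs. Approximate it within $1/4$ by Proposition 2, using a common $\alpha$. These gadgets are fixed finite objects that depend only on $(q,T)$.

Sum one gadget per gate and apply Lemma 1(i), taking $N_k$ to be the nodes of the gate. The game has $O(N)$ types. By (6), $u_{\max}\le CN$ for a constant $C$. Each node belongs to two gates, so $|\alpha F_w-\ell_w|\le1/2$.

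On the cube, the gap is a sum of nonnegative terms:
$$\operatorname{gap}(x)=\sum_w\max\{F_w(x)(1-x_w),\,-F_w(x)x_w\}.$$
A node that violates (9) contributes at least $1/(16\alpha)$. Hence
$$\#\{\text{violated gates}\}\le16\alpha\operatorname{gap}(x).\tag{10}$$

Since $|\mathcal G|\ge N$, an $(\varepsilon_0/|\mathcal G|)$-QNE violates at most $16\alpha C\varepsilon_0$ gates. For small $\varepsilon_0$, it violates none. There are at least $N/2$ gates, so an $\varepsilon_0$-QNE violates at most a fraction $32\alpha C\varepsilon_0$ of them. ∎

### A.6 Proof of Theorem 6

By rescaling the utilities, assume $\lambda=1$.

**Part (a).** If every information set is a root, Theorem 5(a) applies. Otherwise, let $J\in C(s)$ be the exception. Write $\operatorname{lse}(v)=\ln\sum_ae^{v_a}$, and let $H(x)$ be the entropy of the response at $J$. Then $V_J=\operatorname{lse}(g^J)-H(x)$.

For a parameter $h$, let $\tilde g_s=g_s+\operatorname{lse}(g^J)-h$, and let $\tilde g=g$ at the other root actions. The function
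$$\Psi_h(g)=\sum_{I\in C(\emptyset)}\operatorname{lse}\big((\tilde g_{Ia})_{a}\big)$$
is convex. When $h=H(x)$, its gradient at $g=b+Bx$ equals $f(g)$. For $\mu>0$, let $x(h)$ be the minimizer over $X$ of
$$\phi_h(x)=\Psi_h(b+Bx)-\langle c,x\rangle+\tfrac\mu2\|x\|_2^2 .$$
By strong convexity, $x(h)$ is $(2^{\mathrm{poly}}/\mu)$-Lipschitz in $h$, and the ellipsoid method approximates it to exponential accuracy in polynomial time. The same holds for $\psi(h)=H(x(h))-h$. Moreover, $\psi(0)\ge0\ge\psi(|A(J)|)$.

Run bisection, evaluating $\psi$ within $\mu$. Stop when the estimate has absolute value at most $2\mu$. Until then, its sign is correct. The search stops after $\mathrm{poly}+O(\log(1/\mu))$ steps, at a point with $|\psi(h)|\le3\mu$.

At this point, $F(x(h))$ is within $2^{\mathrm{poly}}\mu$ of $-\nabla\phi_h(x(h))$. First-order optimality gives $\operatorname{gap}(x(h))\le2^{\mathrm{poly}}\mu$. Take $\mu=\varepsilon2^{-\mathrm{poly}}$. Since the gap is Lipschitz, a sufficiently accurate approximation of $x(h)$ in $X$ is an $\varepsilon$-QNE.

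**Membership in PPAD.** Let $x^+$ be the projection of $x+F(x)$ onto $X$. The map $x\mapsto x^+$ can be approximated in polynomial time and has a Lipschitz constant $2^{\mathrm{poly}}$. Finding a point of small displacement under such a map is in PPAD (Etessami and Yannakakis 2010). The projection inequality gives
$$\operatorname{gap}(x)\le\|x^+-x\|_2\,\big(\operatorname{diam}X+\|F(x)\|_2\big).$$

Both hardness claims rest on the next lemma.

**Lemma 4.** *Let $\omega_1,\dots,\omega_k$ and $\rho_1,\dots,\rho_r$ be rational affine functions on $[0,1]^N$, with $1\le k\le N$ and coefficients bounded by $\Lambda\ge1$. Let*
$$G=-\sum_{j\le k}\omega_je_j-\sum_{i\le r}\rho_i\nabla\rho_i .$$
*For $\delta\in(0,1)$, there is a zero-sum game with $X=[0,1]^N$ and $u_{\max}\le25$ whose field satisfies $\|\alpha F-G\|_\infty\le\delta$, where $0<\alpha\le\mathrm{poly}(N,r,\Lambda,1/\delta)$. The opponent has one root and $k$ other information sets, and he moves at most twice. The construction takes time polynomial in the input size and $\log(1/\delta)$.*

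*Proof.* Consider a decision with one action of value $h$ and 400 actions of value $0$. Under the response $p$, the standard deviation of $\ln p_a$ is $20he^{h/2}/(e^h+400)$. This is below 3 at $h=6$, above 3 at $h=6.2$, and has positive derivative in between. Let $h$ be the point where it equals 3, and set $\beta_a=(\ln p_a-\sum_{a'}p_{a'}\ln p_{a'})/3$. Then
$$\sum_ap_a\beta_a=0,\qquad\sum_ap_a\beta_a^2=1,\qquad\sum_ap_a\beta_a\ln p_a=3 .$$

The root has $n=4k+2r$ actions. For each $j\le k$, one of them, $a_j$, leads to a copy $J_j$ of this decision. The other root actions are terminal. Let $g^\circ$ assign the values above at each $J_j$, the value $-V_{J_j}$ at $a_j$, and $0$ elsewhere. The response to $g^\circ$ is uniform at the root.

Define the affine functions
$$d_j=\omega_j-x_j,\qquad t_j=(4\omega_j-5x_j)/3,\qquad m_j=(\omega_j+x_j)/3 .$$
Define an affine perturbation $Z(x)=Z_0+Z_1x$ of $g^\circ$ as follows.

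- Action $a$ at $J_j$ receives $t_j\beta_a$.
- Action $a_j$ receives $d_j-3t_j$.
- For each $j$, three terminal root actions receive $-d_j$, $m_j$ and $-m_j$.
- For each $i$, two terminal root actions receive $\pm\rho_i/\sqrt2$.

Differentiate at $g^\circ$ in the direction $Z(x)$. The value $V_{J_j}$ changes at rate $3t_j$, so the value of $a_j$ changes at rate $d_j$. The rates of the root values sum to zero. Hence each root probability changes at $1/n$ times the rate of its value. The probability of the sequence $J_ja$ changes at rate $p_a(d_j+t_j\beta_a)/n$.

Let a prime denote the linear part of an affine function evaluated at $x'\in\mathbb R^N$. We obtain
$$n\,\langle Z_1x',Df(g^\circ)Z(x)\rangle=\sum_j\big(2d_jd_j'-3d_jt_j'+t_jt_j'+2m_jm_j'\big)+\sum_i\rho_i\rho_i' .$$
On expanding the $j$th bracket, the coefficients of $\omega_j\omega_j'$, $x_jx_j'$ and $x_j\omega_j'$ vanish, and that of $\omega_jx_j'$ is $1$. So the right-hand side equals $-\langle G(x),x'\rangle$.

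Now take
$$F(x)=\eta Z_1^\top f(g^\circ)-\eta Z_1^\top f\big(g^\circ+\eta Z(x)\big),\qquad\alpha=n/\eta^2 .$$
The second derivatives of $f$ near $g^\circ$ are bounded by $\mathrm{poly}(n)$. Therefore $\|\alpha F-G\|_\infty\le\eta\,\mathrm{poly}(N,r,\Lambda)$. Choose $\eta=\delta/\mathrm{poly}(N,r,\Lambda)$ so that this is at most $\delta/2$.

All the data can be approximated in polynomial time, with $h$ found by bisection. Round them to rationals, changing $\alpha F$ by at most $\delta/2$, and apply Lemma 1(i) with one type. Every $\pi_s$ is at least $1/4$. So (6) bounds the utilities by $4\cdot6.2+\eta\,\mathrm{poly}(N,r,\Lambda)\le25$. ∎

**Part (c).** Apply Lemma 4 with $k=N$, $r=0$, $\delta=1/2$, and $\omega_w=-\ell_w$ for the functions of Section A.5. Inequality (10) holds, now with $\alpha=\mathrm{poly}(N)$. So an $\varepsilon$-QNE with $\varepsilon<1/(400\alpha)$ solves the Pure-Circuit instance.

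**Part (b).** Mehta (2018) proved that it is PPAD-hard to find a fixed point of a map $\Gamma:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum, and multiplication by a constant.

Let $[t]$ denote the truncation of $t$ to $[0,1]$. For a large enough $W=2^{\mathrm{poly}}$, every maximum gate satisfies $\max(a,b)=a+W[(b-a)/W]$. We may therefore assume that the circuit has inputs $x_1,x_2$, outputs $x_{N-1},x_N$, and gates
$$x_i=[\ell_i(x_1,\dots,x_{i-1})],\qquad3\le i\le N,$$
where each $\ell_i$ is affine.

It suffices to find an input $z$ with $\|\Gamma(z)-z\|_\infty<2^{-P}$, for a suitable polynomial $P$. To see this, fix the linear piece of each gate that is active at $z$. Minimizing the displacement over the inputs consistent with these pieces is a linear program of polynomial size. Its value is either $0$ or at least $2^{-P}$, so solving it gives an exact fixed point.

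Put $\ell_1=x_{N-1}$ and $\ell_2=x_N$. For a small $\theta>0$, apply Lemma 4 with $k=2$ and
$$\omega_j=x_j-\ell_j\quad(j=1,2),\qquad\rho_i=\theta^i(x_i-\ell_i)\quad(3\le i\le N).$$
The opponent has three information sets.

Let $L\ge2$ bound each $|x_i-\ell_i|$ on the cube, and also the sum of the absolute coefficients of each $\ell_i$. Then
$$G_i(x)=w_i\big(\ell_i(x)+\zeta_i(x)-x_i\big),\qquad|\zeta_i|\le NL^2\theta^2,$$
where $w_1=w_2=1$ and $w_i=\theta^{2i}$ for $i\ge3$.

Take $\delta=\theta^{2N+4}/(2N)$ and $\varepsilon=\theta^{2N+4}/(50\alpha)$. An $\varepsilon$-QNE $x$ then satisfies $\langle G(x),x'-x\rangle\le\theta^{2N+4}$ for all $x'$ in the cube. Change only coordinate $i$, to $x_i'=[\ell_i+\zeta_i]$. This gives
$$w_i(x_i'-x_i)^2\le G_i(x)(x_i'-x_i)\le\theta^{2N+4}.$$
Hence $|x_i-[\ell_i(x)]|\le(NL^2+1)\theta^2$ for every $i$. Propagating these errors through the circuit,
$$\|\Gamma(x_1,x_2)-(x_1,x_2)\|_\infty\le(L^N+1)(NL^2+1)\theta^2 .$$
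For a suitable $\theta=2^{-\mathrm{poly}}$, this is below $2^{-P}$, and $\varepsilon$ has polynomial bit length. ∎
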